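# A SHORT CONVERGENCE PROOF FOR THE SEPARATING PLANE METHOD WITH CLIPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A short proof is given of the theorem of Vorontsova and Nurminski that the record values of the algorithm SPACLIP converge to the minimum of a finite convex function on a Euclidean space. The original assumptions are kept: the function vanishes at the origin, its minimum is attained, and a strict lower bound for the minimum is known. The proof substitutes two points into one projection inequality and ends with the classical compactness argument for cutting planes. As in the original derivation of the method, the point added at a clipping step must solve the clipped support problem. An example shows that an arbitrary subgradient cannot be used instead.*

**Keywords:** *convex optimization, separating plane method, cutting plane method, conjugate function.*

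## INTRODUCTION

Write $xy$ for the scalar product in $\mathbb R^n$ and $\|x\|$ for the Euclidean norm. We consider the problem $\min_x f(x)$, where $f:\mathbb R^n\to\mathbb R$ is convex, is not necessarily differentiable, and attains its minimum.

Separating plane methods, due to Nurminski [1, 2], solve this problem by approximating the epigraph of the conjugate of $f$. Later versions have bounded memory [3], a clipping of the epigraph [4, 5], or several additional cuts [6]. An idealized version that projects onto the exact epigraph is analyzed in [7].

This article concerns the main result of Vorontsova and Nurminski [5, Theorem 1], the convergence of the clipped method SPACLIP. Their proof refers to [1] for runs without clipping. For the other runs it shows that the projection distances decrease, treating separately the iterations that change the record and those that do not. It then finds the limit of these distances by two arguments by contradiction, one of which rests on a chain of quadratic estimates.

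The proof below needs no monotonicity of distances, no quadratic estimates, and no earlier convergence theorem. If the records stayed away from the optimum, a single inequality would make the trial points both bounded and uniformly separated, which is impossible. The argument treats clipped and unclipped iterations together, and it derives the boundedness of trial points and subgradients rather than assuming it.

The final step, that a bounded sequence cannot be uniformly separated, is the classical argument of Cheney and Goldstein [8] and Kelley [9]. The algorithm, the auxiliary vertex $(0,\Omega)$, and the duality behind Lemma 1 are taken from [5]. The projection inequality is standard and is also used in [7]. The contribution here is the reduction of the theorem to the classical argument. Our comparison is with the proof in [5]; the full texts of [1–4, 6] were not available for comparison.

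## PROJECTION ALGORITHM SPACLIP

Let $f^*(g)=\sup_x\{gx-f(x)\}$. As in [5], assume that $f(0)=0$, that the origin is not a minimizer, and that a number $\Omega$ is given with

$$\omega_*:=-\min f=f^*(0)<\Omega<\infty. \tag{1}$$

We use the following textbook facts [10, Sections 10, 12, 23].

- The function $f$ is continuous, and $\operatorname{epi}f^*$ is closed and convex.
- The inequality $gy-f^*(g)\le f(y)$ holds, with equality exactly when $g\in\partial f(y)$.
- The set $\partial f(y)$ is nonempty, convex, and compact, and $f'(y;u)=\max_{g\in\partial f(y)}gu$.

The method stores points $p_i=(g_i,f^*(g_i))$ with $g_i\in\partial f(y_i)$. The clipping level is the value of the linear program

$$v_k=\min\Big\{\sum_{i<k}\mu_if^*(g_i):\ \sum_{i<k}\mu_ig_i=0,\ \sum_{i<k}\mu_i=1,\ \mu_i\ge0\Big\}. \tag{2}$$

When (2) is feasible, convexity of $f^*$ gives $v_k\ge\omega_*$. For a trial point $x$ and a level $v\ge\omega_*$, the next stored point is a solution of the clipped support problem

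$$\max\{gx-\varepsilon:\ (g,\varepsilon)\in\operatorname{epi}f^*,\ \varepsilon\le v\}. \tag{3}$$

It is computed through the one-dimensional problem

$$\min_{\lambda\ge1}\varphi(\lambda),\qquad \varphi(\lambda)=\lambda\big(v+f(x/\lambda)\big). \tag{4}$$

Problem (4) is solvable because $\varphi$ is continuous and $\varphi(\lambda)/\lambda\to v\ge\omega_*>0$ as $\lambda\to\infty$. This is our only use of the assumption that the origin is not a minimizer. The next lemma links (3) and (4).

**LEMMA 1.** Let $\omega_*\le v<\infty$, let $\lambda$ solve (4), and let $y=x/\lambda$. Then (3) is solvable, and each of its solutions has the form $(g,f^*(g))$ with $g\in\partial f(y)$ and $gy\le gx$.

**Proof.** Every feasible pair in (3) satisfies

$$gx-\varepsilon=\lambda(gy-\varepsilon)+(\lambda-1)\varepsilon\le\lambda f(y)+(\lambda-1)v.$$

Equality holds exactly when $g\in\partial f(y)$, $\varepsilon=f^*(g)$, and $(\lambda-1)(v-\varepsilon)=0$.

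Such a feasible pair exists. Indeed, $f^*(g)=gy-f(y)$ on $\partial f(y)$, so the one-sided derivatives of $\varphi$ are

$$\varphi'_+(\lambda)=v+f(y)+f'(y;-y)=v-\min_{\partial f(y)}f^*,$$

$$\varphi'_-(\lambda)=v+f(y)-f'(y;y)=v-\max_{\partial f(y)}f^*.$$

The first is nonnegative, and the second is nonpositive if $\lambda>1$. Since $f^*$ is affine on the convex set $\partial f(y)$, some $g\in\partial f(y)$ has $f^*(g)\le v$, with equality if $\lambda>1$.

Thus the solutions of (3) are exactly the cases of equality. For each of them, $g(x-y)=(\lambda-1)gy=(\lambda-1)(f(y)+v)\ge0$. ■

We now state the algorithm. The trial point is denoted by $x_k$ and its rescaling by $y_k$; in [5] both are called $x_k$.

**Step 0.** Choose $y_0$ and $g_0\in\partial f(y_0)$. Put $\omega_0=-\infty$ and $k=1$.

**Step 1.** Update the record: $\omega_k=\max\{\omega_{k-1},-f(y_{k-1})\}$.

**Step 2.** Let $D_k=\operatorname{co}\{(0,\Omega),p_0,\dots,p_{k-1}\}\subset\operatorname{epi}f^*$, and let $\bar z_k=(z_k,\xi_k)$ be the vector from $(0,\omega_k)$ to its projection onto $D_k$. If $\bar z_k=0$, stop.

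**Step 3.** Put $x_k=-z_k/\xi_k$. (We show below that $\xi_k>0$.)

**Step 4.** Solve (2). If it is infeasible, put $y_k=x_k$, take any $g_k\in\partial f(y_k)$, and go to Step 7.

**Step 5.** Find a solution $\lambda_k$ of (4) with $x=x_k$ and $v=v_k$.

**Step 6.** Put $y_k=x_k/\lambda_k$, and take $g_k\in\partial f(y_k)$ for which $(g_k,f^*(g_k))$ solves (3).

**Step 7.** Store $p_k=(g_k,f^*(g_k))$, increase $k$ by one, and return to Step 1.

The definitions of $D_k$ and $\bar z_k$ are those used in the convergence proof of [5]. The requirement in Step 6 is how the derivation in [5] defines the added point, although the list of steps there records only that $g_k$ is a subgradient. The requirement is automatic when $f$ is differentiable at $y_k$, and we show after the theorem that it cannot be omitted in general.

By Lemma 1, and trivially when $y_k=x_k$, every iteration $k\ge1$ satisfies

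$$\|y_k\|\le\|x_k\|,\qquad g_ky_k\le g_kx_k. \tag{5}$$

## CONVERGENCE OF THE METHOD

The records $\omega_k$ are nondecreasing and do not exceed $\omega_*$. If the algorithm stops, then $(0,\omega_k)\in\operatorname{epi}f^*$, so $\omega_k=\omega_*$. In that case we continue the sequence by this value.

**THEOREM 1.** Let $f$ be a finite convex function on $\mathbb R^n$ with $f(0)=0$ and $\omega_*=-\min f<\Omega<\infty$. Then the records generated by Steps 0–7 satisfy $\lim_{k\to\infty}\omega_k=\omega_*$.

**Proof.** We may assume that the algorithm does not stop. The optimality condition for the projection is

$$z_kg+\xi_k(\varepsilon-\omega_k)\ge\|\bar z_k\|^2>0\qquad\text{for all }(g,\varepsilon)\in D_k.$$

At $(0,\Omega)$ it gives $\xi_k>0$. Dividing by $\xi_k$ and using $\bar z_k=\xi_k(-x_k,1)$, we obtain

$$\varepsilon-gx_k-\omega_k\ge\|\bar z_k\|\sqrt{1+\|x_k\|^2}\qquad\text{for all }(g,\varepsilon)\in D_k. \tag{6}$$

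Suppose that $\bar\omega=\lim\omega_k<\omega_*$. The compact segment $\{0\}\times[\omega_1,\bar\omega]$ then lies at a distance $d>0$ from the closed set $\operatorname{epi}f^*\supset D_k$. Hence $\|\bar z_k\|\ge d$ for all $k$.

Substituting $(0,\Omega)$ into (6) gives $\|x_k\|\le R:=(\Omega-\omega_1)/d$. By (5), $\|y_k\|\le R$ as well. The subgradient inequality now yields

$$\|g_k\|\le\max_{\|u\|\le1}f(y_k+u)-f(y_k)\le L:=\max_{\|w\|\le R+1}f(w)+\omega_*.$$

Next substitute $p_i$ into (6), where $1\le i<k$. Since $f^*(g_i)=g_iy_i-f(y_i)\le g_ix_i+\omega_k$ by (5) and Step 1, we get

$$d\le f^*(g_i)-g_ix_k-\omega_k\le g_i(x_i-x_k)\le L\|x_i-x_k\|.$$

Thus the bounded sequence $\{x_k\}$ has no convergent subsequence, which is a contradiction. ■

The proof uses Steps 4–6 only through (5) and the inclusion $g_k\in\partial f(y_k)$. It therefore covers the unclipped method, as well as any inexact line search whose output has these properties. It also remains valid word for word if the vertical ray $\{0\}\times\mathbb R_+$ is added to $D_k$.

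## CHOICE OF THE SUBGRADIENT

We show that the theorem fails if Step 6 accepts an arbitrary element of $\partial f(y_k)$. On $\mathbb R^2$, let

$$f(s,t)=\max\{-s,\ 6s-14,\ 2s-t-3\},\qquad \Omega=3,\qquad y_0=(1,1).$$

Here $f(0)=0$ and $\omega_*=2$, the minimum being attained at $(2,3)$. The starting point gives $p_0=(-1,0,0)$ and $\omega_1=1$.

At the first iteration, $\bar z_1=(-3/5,0,1/5)$ and (2) is infeasible. Hence $y_1=x_1=(3,0)$, $f(y_1)=4$, $p_1=(6,0,14)$, and $\omega_2=1$.

At the second iteration, $\bar z_2=(-2/5,0,1/5)$, $x_2=(2,0)$, and $v_2=2$. The function

$$\varphi(\lambda)=\max\{2\lambda-2,\ 12-12\lambda,\ 4-\lambda\}$$

has the unique minimizer $\lambda_2=2$. Thus $y_2=(1,0)$, $f(y_2)=-1$, and $\partial f(y_2)=\operatorname{co}\{(-1,0),(2,-1)\}$.

If the oracle returns $(-1,0)$, then $p_2=p_0$, and the polytope, the record, and the clipping level are all unchanged. This iteration can repeat forever, with $\omega_k=1<\omega_*$. The subgradient prescribed by (3) is instead $(1,-2/3)$.

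When only an arbitrary subgradient is available, the proof of Theorem 1 suggests a safeguard. Test the inequality $g_ky_k\le g_kx_k$; if it fails, reset $y_k=x_k$ and call the oracle there. Then (5) holds, and the records converge.

## CONCLUSIONS

The convergence theorem for SPACLIP follows, under the assumptions of [5], from the single inequality (6). The vertex $(0,\Omega)$ bounds the trial points, and the stored vertices keep them apart unless the records tend to the optimum. Clipping enters only through (5), which holds when the added point solves the clipped support problem and may fail for an arbitrary subgradient.

## REFERENCES

1. E. A. Nurminski, Numerical Methods of Convex Optimization [in Russian], Nauka, Moscow (1991).
2. E. A. Nurminski, "Separating plane algorithms for convex optimization," Mathematical Programming, **76**, 373–391 (1997).
3. E. A. Nurminski, "A separating plane algorithm with limited memory for convex nonsmooth optimization," Numerical Methods and Programming, **7**, No. 1, 133–137 (2006).
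4. E. A. Vorontsova, "A projective separating plane method with additional clipping for non-smooth optimization," WSEAS Transactions on Mathematics, **13**, 115–121 (2014).
5. E. A. Vorontsova and E. A. Nurminski, "Synthesis of cutting and separating planes in a nonsmooth optimization method," Cybernetics and Systems Analysis, **51**, No. 4, 619–631 (2015).
6. E. A. Nurminski, "Multiple cuts in separating plane algorithms," in: Discrete Optimization and Operations Research (DOOR 2016), Lecture Notes in Computer Science, **9869**, Springer (2016), pp. 430–440.
7. E. A. Nurminski, "A conceptual conjugate epi-projection algorithm of convex optimization: Superlinear, quadratic and finite convergence," arXiv:1801.08011 (2018).
8. E. W. Cheney and A. A. Goldstein, "Newton's method for convex programming and Tchebycheff approximation," Numerische Mathematik, **1**, 253–268 (1959).
9. J. E. Kelley, "The cutting-plane method for solving convex programs," Journal of the SIAM, **8**, No. 4, 703–712 (1960).
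10. R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton (1970).
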